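\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\tl}{\tilde\ell}
\newcommand{\tL}{\widetilde L_k}
\newcommand{\tM}{\widetilde M_k}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\Z}{\mathbb Z}

\title{Rounding Errors as a Diagonal Shift of Order $u^{3/4}$\\
in IC($k$) for the Five-Point Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the effect of round-to-nearest arithmetic on the IC($k$)
factorization of the five-point Laplacian $A$ on an $N\times N$ grid, in the
natural ordering and with the updates applied one at a time. The results hold
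for every sufficiently small unit roundoff $u$, uniformly in $N$, in the absence
of underflow. They use no statistical model of the errors. The factorization
never breaks down, however large $u\,\kappa(A)$ is. For large $k$, including the
complete band Cholesky factorization, the computed preconditioner is spectrally
equivalent to $A+c_*u^{3/4}I$, with constants that tend to $1$ as $u\to0$. Here
$c_*\approx1.4$ is an explicit multiple of $\zeta(1/4)$. No level of fill gives
an asymptotically smaller preconditioned condition number. Forming the pivots
exactly lowers the constant but leaves the exponent unchanged, whereas
accumulating every entry exactly, with a shift of order $u$, replaces $u^{3/4}$
by $O(u)$. At a level of fill near $u^{-1/4}$, the backward error and eigenvalue
bounds of Scott and T\r{u}ma are attained on this problem up to logarithmic
factors.
\end{abstract}

\noindent\textbf{Key words.} incomplete Cholesky, band Cholesky, model Poisson
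problem, rounding error bias, lower bound, mixed precision

\smallskip
\noindent\textbf{MSC codes.} 65F08, 65F05, 65F50, 65G50, 65N22

\section{Introduction}

Incomplete Cholesky preconditioners for sparse symmetric positive definite
systems $Ax=b$ are increasingly computed in low precision. In exact arithmetic,
the level-based factorization IC($k$) becomes exact once the level of fill $k$ is
large enough. In floating-point arithmetic, raising $k$ also raises the number of
rounding errors in each entry. We ask how good the computed preconditioner can be
when $k$ is chosen freely.

Scott and T\r{u}ma~\cite{sctu:2026} bound the backward error of IC($k$) by a
multiple of $m_ku$, where $u$ is the unit roundoff and $m_k$ is the largest
number of entries in a row of the factor. Their experiments contain a case on
which such a bound is silent. For the matrix {\tt cant}, the complete
factorization in half precision needs no shift, although the condition number of
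the scaled matrix exceeds $10^7/u$. The conjugate gradient method then takes
$446$ iterations, against one in double precision. The factorization behaves as
if a shift had been applied.

We prove that this happens for the five-point Laplacian on an $N\times N$ grid,
and we find the shift. Throughout, the ordering is the natural one, each update
is subtracted from its entry as it is generated, rounding is to nearest, there is
no underflow, and $u$ is sufficiently small. If
$k\ge\min\{N,u^{-3/8}\log(1/u)\}$, the computed preconditioner satisfies
\[
  (1-o(1))\,(A+c_*u^{3/4}I)\preceq\tM\preceq(1+o(1))\,(A+c_*u^{3/4}I)
\]
as $u\to0$, uniformly in $N$, for an explicit constant $c_*$. Moreover,
\begin{equation}
  \min_{k\ge0}\ \kappa(\tM^{-1}A)
  =(1+o(1))\Bigl(1+\frac{c_*u^{3/4}}{\lambda_{\min}(A)}\Bigr).
  \label{eq:intro}
\end{equation}
On fine grids the best attainable condition number therefore exceeds
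$u\,\kappa(A)$ by a factor of order $u^{-1/4}$.

The exponent has a simple origin. Entries of the factor decay like $r^{-2}$ with
the distance $r$ along a grid line, so an entry near the diagonal receives
updates of size $r^{-4}$. Those with $r\gg u^{-1/4}$ are too small to change it,
and the total lost is of order $u^{3/4}$. This does not settle even the sign of
the error, since the $u^{-1/4}$ or so larger updates also produce errors whose
total is of order $u^{3/4}$. We have to sum the actual errors, which requires
precise information about the computed entries. That information must be carried
through arbitrarily many grid lines, when the backward error is far larger than
$\lambda_{\min}(A)$. The proof is an induction in which the accuracy of the
earlier columns fixes the sign of their rounding errors, and this sign gives the
accuracy of the next column through a maximum principle.

The paper is organized as follows. Section~\ref{sec:background} discusses related
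work, specifies the algorithm and describes the exact factor on an infinite grid.
In Section~\ref{sec:error}, we find the size and the bias of the backward error
and show that there is no breakdown. Section~\ref{sec:precond} contains the main
theorem, the sharpness of the bounds of~\cite{sctu:2026}, and the effect of
accumulating in higher precision. Section~\ref{sec:conclusions} gives our
conclusions.

\section{Background and Preliminaries}
\label{sec:background}

Points of $\Z^2$ are written $i=(x_i,y_i)$ and ordered line by line: $j<i$ if
$y_j<y_i$, or if $y_j=y_i$ and $x_j<x_i$. We write $i\sim j$ for nearest
neighbours, $|i-j|$ for the distance in the maximum norm, and
$d_{ij}:=|x_i-x_j|$. Let $(\cA v)(i):=4v(i)-\sum_{j\sim i}v(j)$, and let $A$ be
the restriction of $\cA$ to $\Omega:=\{1,\dots,N\}^2$. Vectors on $\Omega$ are
extended by zero. The smallest eigenvalue of $A$ is
$\lambda:=8\sin^2(\pi/(2N+2))$, and it has a positive eigenvector.

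The entries of $A$ have level $0$. An update to $(i,j)$ from the pivot $t$ has
level $\mathrm{lev}(i,t)+\mathrm{lev}(j,t)+1$, and a fill position takes the
smallest level among its updates. The IC($k$) pattern $\cS$ is the symmetric set
of positions of level at most $k$. It has the following properties.
\begin{itemize}
\item[(S1)] If $(i,j)\in\cS$ and $j<i$, then $d_{ij}\le k+1$ and $(i,j)$ is a
\emph{band position}: either $y_j=y_i$ and $x_j<x_i$, or $y_j=y_i-1$ and
$x_j\ge x_i$. In particular, $i-j$ is determined by $x_i-x_j$.
\item[(S2)] Every band position with $y_i\ge2$ and $d_{ij}<k$ lies in $\cS$, and
there is no fill within the first line. Hence updates are discarded only where
$d_{ij}\ge k$, and IC($k$) is the complete factorization for $k\ge N$.
\end{itemize}
Indeed, fill stays within the band, and $\mathrm{lev}(i,j)\ge d_{ij}-1$ by the
triangle inequality. For $i=(x,y)$, induction on $d$ shows that the point
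$(x+d,y-1)$ has level at most $d$ in row $i$. The pivot $(x,y-1)$ then gives
$(x-d,y)$ level at most $d+1$ in that row.

\subsection{Related work}

In exact arithmetic, the incomplete Cholesky factorization of a symmetric
M-matrix exists for every pattern~\cite{meva:77}. In floating-point arithmetic,
the classical conditions of Wilkinson and of Demmel for Cholesky factorization to
run to completion~\cite[Chap.~10]{high:2002} require at least that $u$ times the
scaled condition number be small. Here this restricts $N$ to $O(u^{-1/2})$.
Beyond that range it is usual to add a diagonal
shift~\cite{hipr:2021,sctu:2024}. For diagonally dominant M-matrices one can
instead change the algorithm and recompute the pivots from row
sums~\cite{gth:85}. We study the unmodified algorithm.

Backward error bounds that exploit sparsity were given by Anand~\cite{anan:80}.
The closest work is that of Scott and T\r{u}ma~\cite{sctu:2026}, whose bounds are
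recalled in~\eqref{eq:ST1} and~\eqref{eq:ST2}. Probabilistic analysis replaces
the number of terms in such bounds by roughly its square
root~\cite{hima:2019}. Its assumptions are known to fail under rounding to
nearest when small terms of one sign are absorbed by a large sum, a phenomenon
called stagnation~\cite{chm:2021,hima:2019,miwo:2026}. Croci and
Giles~\cite{crgi:2023} analyse stagnation in time stepping for the heat equation.
Babu\v{s}ka and S\"oderlind~\cite{baso:2018} study the growth of rounding errors
in factorizations for the one-dimensional Poisson equation, modelling the errors
as random variables with or without a bias. We know of no earlier result that
derives the bias of a Cholesky factorization of the two-dimensional problem from
the arithmetic itself.

Our tools are standard. They are the discrete maximum principle, the potential
theory and Wiener--Hopf factorization of simple random
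walk~\cite{lali:2010,spit:76}, and the fact that the error in a floating-point
addition is no larger than the term added, which is used for Cholesky
factorization by Rump and Jeannerod~\cite{ruje:2014}.

\subsection{Notation and floating-point model}
\label{sec:notation}

The arithmetic is binary, with unit roundoff $u$ and an unbounded exponent range.
Thus, if $h$ is a power of $2$, the floating-point numbers in $[h/2,h]$ are the
multiples of $uh$. Every operation is rounded to nearest, with any rule for ties.

For $(i,j)\in\cS$ with $j\le i$, the algorithm sets $\sigma\leftarrow a_{ij}$ and
performs the updates
\begin{equation}
  \sigma\leftarrow\fl(\sigma-w_t),\qquad w_t:=\fl(\tl_{it}\tl_{jt}),
  \label{eq:update}
\end{equation}
for those $t<j$ with $(i,t),(j,t)\in\cS$, in increasing order. With $\sigma_{ij}$
the final value of $\sigma$, it then sets
\begin{equation}
  \tl_{jj}=\fl\bigl(\sqrt{\sigma_{jj}}\bigr),\qquad
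  \tl_{ij}=\fl(\sigma_{ij}/\tl_{jj})\quad(i>j).
  \label{eq:finish}
\end{equation}
These are the operations of the right-looking factorization
in~\cite[Alg.~2.1]{sctu:2024}. The proofs also allow a fused multiply--add, in
which $w_t$ is not rounded. Breakdown means that some pivot $\sigma_{jj}$ is not
positive. Until then, all off-diagonal entries $\tl_{ij}$ are nonpositive,
$w_t\ge0$ and $\sigma_{jj}\le4$.

Let $\tL=(\tl_{ij})$ and write
\[
  \tM:=\tL\tL^T=A+F+E,
\]
where $F$ is supported on $\cS$ and $E$ outside $\cS$. Both are symmetric. The
matrix $F$ is the backward error, and $E$, which is entrywise nonnegative, is the
discarded fill; in the notation of~\cite{sctu:2026} they are $-\Delta A_k$ and
$-E_k$. Put $\gamma_m=mu/(1-mu)$ and $X=|\tL^{-1}||\tL|$. It is shown
in~\cite{sctu:2026} that, if there is no breakdown and $0<\gamma_{m_k+1}<1$, then
\begin{align}
  |F|&\le\gamma_{m_k+1}|\tL||\tL^T|,\label{eq:ST1}\\
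  \bigl|\lambda_j(\tM^{-1}(A+F))-\lambda_j(\tM^{-1}A)\bigr|
  &\le\gamma_{m_k+1}\|X\|_\infty\|X\|_1\quad\text{for all }j.\label{eq:ST2}
\end{align}
The two norms of $X$ are the Skeel condition numbers of the factor.

Inequalities between matrices are entrywise, except that $\preceq$ is the
positive semidefinite order. We write $\kappa(\tM^{-1}A)$ for the ratio of the
extreme eigenvalues of $\tM^{-1}A$. The letters $C$ and $c$ denote positive
constants independent of $u$, $N$ and $k$. Unless another limit is indicated,
asymptotic notation refers to $u\to0$ and is uniform in $N$, $k$ and the grid
points. \emph{In Sections~\ref{sec:error} and~\ref{sec:precond}, $u$ is always
assumed to be sufficiently small, independently of $N$ and $k$.}

\subsection{The factor on the infinite grid}
\label{sec:infinite}

Let $P(x,z)$, for $x\in\Z$ and $z\ge0$, be the Poisson kernel of the half-plane,
that is, the bounded function with $\cA P=0$ for $z\ge1$ and
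$P(x,0)=\delta_{x0}$. For $z\ge1$ it is positive and even in $x$, it has sum $1$
over $x$, and~\cite[\S8.1]{lali:2010}
\begin{equation}
  P(x,z)=(1+o(1))\frac{z}{\pi(x^2+z^2)}\qquad\text{as }|x|+z\to\infty.
  \label{eq:P}
\end{equation}
Hence $P$ lies between two constant multiples of $z/(|x|+z)^2$ for all $z\ge1$.
On $z\ge1$ it is also the Green's function of $\cA$ with pole $(0,1)$, so it is
largest at the pole. Put $q_d:=P(d,1)$ and
\begin{equation}
  \tau_0:=4-q_0,\qquad \tau_1:=1+q_1,\qquad \tau_d:=q_d\quad(d\ge2).
  \label{eq:tau}
\end{equation}

We use the following form of the maximum principle. Let $V$ be a finite subset of
$\{t:t\le s\}$, and suppose that $\cA\chi\le g$ on $V$, where $g\ge0$, and that
$\chi\le0$ at the points outside $V$ that have a neighbour in $V$. Then
\begin{equation}
  \chi(t_0)\le C\sum_{t\in V}\frac{g(t)}{1+|t-t_0|}
  \qquad\text{for }t_0\in V\text{ with }y_{t_0}\ge y_s-1.
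  \label{eq:green}
\end{equation}
To see this, bound the Green's function of $V$ by that of $\{y\le y_s\}$. If
$y_{t_0}=y_s$, the latter is $P(x_t-x_{t_0},y_s+1-y_t)$. If $y_{t_0}=y_s-1$, it
is at most four times this, because it is nonnegative and superharmonic in $t_0$.

Let $G$ be the bounded function with $\cA G=\delta_0$ on $\{t\in\Z^2:t\le0\}$ and
$G=0$ elsewhere. Then $0\le G(x,y)\le P(x,1-y)$ for $y\le0$. For $i>0$, define
\[
  p(i):=\sum_{t\sim i}G(t),\qquad \beta(i):=p(i)/\sqrt{G(0)}.
\]
The function $p$ is the distribution of the first point $i>0$ visited by simple
random walk from $0$. It has total mass $1$ and is supported on the points
$(r,0)$, $r\ge1$, and $(-r,1)$, $r\ge0$. We shall see that $-\beta(i-s)$
approximates $\tl_{is}$ away from the boundary.

\begin{lemma}[The limiting factor]
\label{lem:limit}
\begin{enumerate}
\item[\textup{(i)}] $\pi r^2\beta(r,0)\to1$ and $\pi r^2\beta(-r,1)\to1$ as
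$r\to\infty$.
\item[\textup{(ii)}] $\sum_{r\ge0}\beta(-r,1)\,\beta(-r-d,1)=q_d$ for all
$d\ge0$.
\item[\textup{(iii)}] Every $\tau_d$ is irrational.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $f_r=p(r,0)$ for $r\ge1$, $g_r=p(-r,1)=G(-r,0)$ for $r\ge0$, and
$\Gamma=\sum g_r=1-\sum f_r$. The function $G$ is harmonic for $y\le-1$, and
$\cA G=\delta_0-\sum_rf_r\delta_{(r,0)}$ for $y\le0$. Bounded solutions of the
Dirichlet problem in a half-plane are unique, so
\[
  f_r=G(r,-1)=\sum_{j\ge0}g_jq_{r+j}\quad(r\ge2),\qquad
  G(x,0)=q_x-\sum_{j\ge1}f_jq_{x-j}\quad(x\in\Z).
\]
By~\eqref{eq:P} and dominated convergence, $\pi r^2f_r$ and $\pi r^2g_r$ both
tend to $\Gamma$. Let $\hat f=\sum f_re^{\mathrm ir\theta}$,
$\hat g=\sum g_re^{-\mathrm ir\theta}$ and
$\hat q=\sum_{d\in\Z}q_de^{\mathrm id\theta}$. The second identity says that
$\hat g=\hat q(1-\hat f)$. The function
$\hat g\,\overline{(1-\hat f)}=\hat q\,|1-\hat f|^2$ is real and has no positive
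frequencies, so it equals its constant term $g_0$. Therefore
$|\hat g|^2=g_0\hat q$. Comparing coefficients gives (ii). Setting $\theta=0$
gives $\Gamma^2=g_0=G(0)$, and hence (i).

For (iii), the reflection principle gives $4q_d=a(d,2)-a(d,0)$, where $a$ is the
potential kernel of the walk. This function has the symmetries of the square, is
harmonic away from $0$, and has the values $a(0,0)=0$, $a(1,0)=1$ and
$a(n,n)=\frac4\pi\sum_{j=1}^n(2j-1)^{-1}$~\cite[\S15]{spit:76}. The relations
\begin{align*}
  a(n+1,n)&=2a(n,n)-a(n,n-1),\\
  a(n+1,m)&=4a(n,m)-a(n-1,m)-a(n,m+1)-a(n,m-1)\quad(0\le m<n)
\end{align*}
for $n\ge1$ show that all its values lie in $\Z+\pi^{-1}\mathbb Q$. In
particular, $q_0=1-2/\pi$ and $q_1=2/\pi-1/2$. For $d\ge2$, a rational $q_d$
would be a multiple of $1/4$, but $0<q_d\le(1-q_0-2q_1)/2<1/4$.
\end{proof}

Let $h_d$ be the power of $2$ with $h_d/2<\tau_d<h_d$, so that $h_0=4$, $h_1=2$
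and $h_2=1/16$. With $\zeta$ the Riemann zeta function, define
\begin{equation}
  J:=(1-2^{1/4})\,\zeta(1/4),\qquad
  c_d:=\frac{2J}{\sqrt\pi}\,h_d^{3/4},\qquad
  c_*:=c_0+2\sum_{d\ge1}c_d .
  \label{eq:constant}
\end{equation}
The series converges because $h_d\le Cd^{-2}$ for $d\ge1$. Approximate values,
which the proofs do not use, are $J\approx0.154$, $c_0\approx0.5$ and
$c_*\approx1.4$.

\section{Backward error analysis on the model problem}
\label{sec:error}

We fix the parameters
\[
  \Lambda:=\log(1/u),\qquad R:=\lceil u^{-1/4}\Lambda^2\rceil,\qquad
  \eta:=u^{1/8},\qquad \nu:=2-2\eta,\qquad \psi(r):=(1+r)^{-\nu}.
\]
Since $u^{-\eta}\to1$, factors such as $R^\eta$ and $u^{-\eta}$ are absorbed into
the constants. Let $b(t):=\min\{x_t,N+1-x_t,y_t\}$ be the distance from $t$ to
the left, right and lower boundaries.

We say that column $s$ of the computed factor \emph{decays} if
\begin{equation}
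  1\le\tl_{ss}\le2,\qquad |\tl_{is}|\le K\psi(d_{is})\quad\text{for all }i>s.
  \label{eq:decay}
\end{equation}
Here $K$ is an absolute constant, chosen large enough in
Section~\ref{sec:breakdown}; until then, other constants may depend on it. Column
$s$ is \emph{regular} if it decays and, in the case $b(s)\ge R/2$, also satisfies
\begin{equation}
  |\tl_{is}+\beta(i-s)|\le u^{1/2}/\Lambda
  \quad\text{at all band positions $(i,s)$ with $d_{is}\le R/8$}.
  \label{eq:accurate}
\end{equation}

At \emph{stage} $s$, the columns before $s$ have been computed and the numbers
$\sigma_{is}$ have been formed. Put $\sigma_{is}=0$ if $i<s$ or
$(i,s)\notin\cS$. Let $F^s$ and $E^s$ be the symmetric matrices, supported on and
outside $\cS$ respectively, that vanish where $\min(i,j)>s$, agree with $F$ and
$E$ where $\min(i,j)<s$, and satisfy
\[
  (A+F^s+E^s)_{is}=\sigma_{is}+\sum_{t<s}\tl_{it}\tl_{st}\qquad(i\ge s).
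\]
They depend only on quantities available at stage $s$, and $E^s\ge0$. Define
$v\ge0$ on $\Omega$ by
\begin{equation}
  v(t)=0\ \ (t>s),\qquad v(s)=1,\qquad
  v(t)=\sum_{i>t}\frac{|\tl_{it}|}{\tl_{tt}}\,v(i)\ \ (t<s).
  \label{eq:v}
\end{equation}
Then $v$ is orthogonal to every column of the factor before $s$, and therefore
\begin{equation}
  \bigl((A+F^s+E^s)v\bigr)(i)=\sigma_{is}\qquad\text{for all }i\in\Omega.
  \label{eq:identity}
\end{equation}
This identity turns estimates for $v$ into estimates for column $s$.

\subsection{Size of the backward error}

\begin{lemma}[Size of the errors]
\label{lem:size}
Suppose that all columns before $s$ decay. Then
\begin{equation}
  |F^s_{ij}|\le C\min\bigl\{u^{1/2}\psi(d_{ij}),\ u^{3/4}(1+d_{ij})^{-5/4}\bigr\},
  \qquad \|F^s\|_\infty\le Cu^{3/4}.
  \label{eq:Fsize}
\end{equation}
If $R\le k_1\le1/u$ and $k\ge k_1$, then also
\begin{equation}
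  \|E^s\|_\infty\le C\Lambda/k_1^2.
  \label{eq:Esize}
\end{equation}
If all columns decay, the same bounds hold for $F$ and $E$. By symmetry, they
hold for the $1$-norms and $2$-norms as well.
\end{lemma}

\begin{proof}
Fix $(i,j)\in\cS$ with $j\le i$ and $j\le s$, and put $d=d_{ij}$. For an update
$t$ in~\eqref{eq:update}, let $r=\min\{d_{it},d_{jt}\}$. By (S1), each value of
$r$ occurs at most four times. The larger of the two distances is at least
$\max\{r,d/2\}$, so
\[
  w_t\le C\psi(r)\min\{\psi(r),\psi(d)\},\qquad \sum_tw_t\le C\psi(d).
\]
Let $e_t:=\fl(\sigma-w_t)-(\sigma-w_t)$. Since $\sigma$ is a floating-point
number, $|e_t|\le w_t$. Hence every value of $\sigma$ satisfies
$|\sigma|\le|a_{ij}|+2\sum w_t\le C\psi(d)$, and so $|e_t|\le Cu\psi(d)$ as well.
The errors in the products and in~\eqref{eq:finish} total $O(u\psi(d))$. Thus
\begin{equation}
  F^s_{ij}=\sum_te_t+O(u\psi(d)),\qquad
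  |e_t|\le C\min\{u\psi(d),\ \psi(r)\psi(d),\ \psi(r)^2\}.
  \label{eq:et}
\end{equation}
For $\epsilon>0$ and $3/2\le a\le4$, comparison with an integral gives
$\sum_{r\ge0}\min\{\epsilon,(1+r)^{-a}\}\le C\epsilon^{1-1/a}$. Taking
$(\epsilon,a)=(u,\nu)$ gives the first entrywise bound in~\eqref{eq:Fsize}.
Taking $(\epsilon,a)=(u\psi(d),2\nu)$ gives the second, since $\nu-1/2\ge5/4$.
Summing the second over a row bounds the norm.

By (S1) and (S2), a product $\tl_{it}\tl_{jt}$ contributes to row $i$ of $E^s$
only if $d_{it},d_{jt}\le k+1$ and $d_{it}+d_{jt}\ge k$. If the smaller distance
is $r$, the larger is at least $k/2$ and takes at most $r+2$ values. The row sum
is therefore at most
\[
  C\psi(k)\sum_{r=0}^{k+1}(r+2)\psi(r)\le Ck^{-2+4\eta}\log k.
\]
The last expression decreases for $k\ge R$, and its value at $k_1$
gives~\eqref{eq:Esize}.
\end{proof}

\subsection{Bias of the backward error}

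\begin{lemma}[Bias]
\label{lem:bias}
Let $k\ge R$ and $b(i)>R$, and suppose that all columns $t$ with $y_t\le y_i$ are
regular. For each fixed $d\ge0$ and each $j$ with $d_{ij}=d$,
\begin{equation}
  F_{ij}=
  \begin{cases}
    (c_d+o(1))\,u^{3/4}&\text{if }y_j=y_i,\\
    O(u)&\text{otherwise},
  \end{cases}
  \label{eq:bias}
\end{equation}
and $c_d>0$. Consequently,
\begin{equation}
  \sum_jF_{ij}=(c_*+o(1))\,u^{3/4},\qquad
  \sum_j\max\{-F_{ij},0\}=o(u^{3/4}).
  \label{eq:rowsum}
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:Fsize}, the terms with $d_{ij}>d_0$ contribute at most
$Cd_0^{-1/4}u^{3/4}$ to either sum, so~\eqref{eq:rowsum} follows
from~\eqref{eq:bias}. If $y_j\ne y_i$, the entry receives at most $d$ updates,
and~\eqref{eq:et} gives $F_{ij}=O(u)$.

Now let $y_j=y_i$. After exchanging $i$ and $j$ if necessary, $i=(x,y)$,
$j=(x-d,y)$ and $b(i)>R-d$. The updates come in two groups. The first has
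$t=(x+r,y-1)$ with $r=0,1,\dots$ increasing, and the second has $t=(x-d-r,y)$
with $r$ decreasing to $1$. In both groups $w_t\le C\psi(r)^2$. By (S2), all the
updates with $r\le R/9$ are present, and~\eqref{eq:accurate} applies to both
their factors. These factors are therefore within $u^{1/2}/\Lambda$ of
$-\beta(-r,1)$ and $-\beta(-r-d,1)$ in the first group, and of $-\beta(r+d,0)$
and $-\beta(r,0)$ in the second.

Fix an integer $r_0\ge1$. After the first $r_0$ updates,
\[
  \sigma=a_{ij}-\sum_{r<r_0}\beta(-r,1)\beta(-r-d,1)+o(1).
\]
Next come all the updates of both groups with $r\ge r_0$, and their sum is at
most $C/r_0^2$. Since $|a_{ij}-q_d|=\tau_d$, Lemma~\ref{lem:limit}(ii) and (iii)
allow us to choose $r_0$, depending on $d$ but not on $u$, so that $|\sigma|$ and
$|\sigma-w_t|$ lie in $(h_d/2,h_d)$ during all these updates. The floating-point
numbers there are the multiples of $\delta:=uh_d$. Hence
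\begin{equation}
  e_t=\delta\,\varrho(w_t/\delta)\qquad(r\ge r_0),
  \label{eq:sawtooth}
\end{equation}
where $\varrho(\xi)$ is $\xi$ minus a nearest integer to $\xi$. The updates with
$r<r_0$ contribute $O(u)$ to~\eqref{eq:et}.

Consider either group. Put $m=(\pi^2\delta)^{-1/4}$, and for $\xi>0$ let
$f_u(\xi)$ be the value of $e_t/\delta$ for the update with
$r=\lfloor m\xi\rfloor$. Set $f_u(\xi)=0$ if $r<r_0$ or there is no such update.
The errors~\eqref{eq:sawtooth} of this group have sum
$\delta m\int_0^\infty f_u$. For fixed $\xi$, $r$ is of order $u^{-1/4}=o(R)$,
and $u^{1/2}/\Lambda=o(r^{-2})$. Lemma~\ref{lem:limit}(i) therefore gives
$w_t=(1+o(1))/(\pi^2r^4)$, that is, $w_t/\delta\to\xi^{-4}$. It follows that
$f_u(\xi)\to\varrho(\xi^{-4})$ for all but countably many $\xi$. Also
$|f_u(\xi)|\le C\min\{1,\xi^{-3}\}$ by~\eqref{eq:et}. Dominated convergence,
applied along any sequence of instances with $u\to0$, shows that $\int f_u$ tends
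uniformly to
\begin{align*}
  \int_0^\infty\varrho(\xi^{-4})\,d\xi
  &=\lim_{n\to\infty}\Bigl[\int_{n^{-1/4}}^\infty\xi^{-4}\,d\xi
    -\sum_{l=1}^n\bigl((l-\tfrac12)^{-1/4}-n^{-1/4}\bigr)\Bigr]\\
  &=\lim_{n\to\infty}\Bigl[\tfrac43n^{3/4}-\sum_{l=1}^n(l-\tfrac12)^{-1/4}\Bigr].
\end{align*}
By the Euler--Maclaurin formula, this is minus the Hurwitz zeta value
$\zeta(\frac14,\frac12)=(2^{1/4}-1)\zeta(\frac14)$, so it equals $J$. It is
positive, being the sum of the errors of the midpoint rule for the strictly
convex function $\xi^{-1/4}$ on the intervals $[l-1,l]$. The two groups together
give $F_{ij}=2\delta m(J+o(1))+O(u)$, and $2\delta mJ=c_du^{3/4}$.
\end{proof}

\subsection{Absence of breakdown}
\label{sec:breakdown}

At stage $s$, write $z_t:=y_s+1-y_t$ and $P_s(t):=P(x_t-x_s,z_t)$. The next lemma
compares $v$ with a slightly deformed Poisson kernel. The deformation absorbs the
rounding errors near the boundary, where their sign is unknown. Elsewhere the
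bias has the sign that is needed.

\begin{lemma}[Comparison with the Poisson kernel]
\label{lem:barrier}
If $k\ge R$ and all columns before $s$ are regular, then
\begin{equation}
  v(t)\le R^{\eta/2}\bigl(P_s(t)/q_0\bigr)^{1-\eta}\qquad(t\le s).
  \label{eq:barrier}
\end{equation}
\end{lemma}

\begin{proof}
Let $D(t)=\min\{b(t),z_t,R\}$. Define $\Phi(t)=P_s(t)^{1-\eta}D(t)^{\eta/2}$ for
$t\in\Omega$ with $t\le s$, and $\Phi=0$ elsewhere. Fix $t\in\Omega$ with $t<s$,
and write $D=D(t)$ and $z=z_t$. Call $t$ \emph{near} if $\min\{b(t),z\}\le R$,
and \emph{far} otherwise.

The weighted arithmetic--geometric mean inequality and the harmonicity of $P$
give
\[
  \sum_{j\sim t}\frac{\Phi(j)}{\Phi(t)}
  \le4(1-\eta)+\eta\sum_{j\sim t}\Bigl(\frac{D(j)}{D}\Bigr)^{1/2}.
\]
If $t$ is far, the last sum is at most $4$. If $t$ is near, the four values
$D(j)$ are at most $D-1$, $D$, $D$ and $D+1$ in some order, so the sum is at most
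$4-1/(4D^2)$. Hence
\begin{equation}
  (A\Phi)(t)\ge0\ \text{ if $t$ is far},\qquad
  (A\Phi)(t)\ge\frac{\eta}{4D^2}\Phi(t)\ \text{ if $t$ is near}.
  \label{eq:APhi}
\end{equation}

Let $Q=\max\{-F^s,0\}$ entrywise. We claim that
\begin{equation}
  (Q\Phi)(t)\le C\Bigl(\sum_jQ_{tj}+\frac{u^{1/2}}{D}\Bigr)\Phi(t).
  \label{eq:QPhi}
\end{equation}
Only points $j$ with $|z_j-z|\le1$ contribute. For these,
$\Phi(j)\le Cz^{\nu/2}(d_{js}+z)^{-\nu}$ by~\eqref{eq:P}, while
$\Phi(t)\ge cz^{\nu/2}\rho^{-\nu}$ with $\rho=d_{ts}+z$. If $d_{tj}\le\rho/2$,
then $\Phi(j)\le C\Phi(t)$. For the other $j$ we have
$Q_{tj}\le Cu^{1/2}\rho^{-\nu}$ by~\eqref{eq:Fsize}, and the sum of $\Phi$ over
the three lines is at most $Cz^{1-\nu/2}$. These $j$ therefore contribute at most
$Cu^{1/2}z^{1-\nu}\Phi(t)$. Since $z^{1-\nu}\le D^{1-\nu}\le C/D$, this
proves~\eqref{eq:QPhi}.

Let $Y$ equal $\max\{F^s,0\}$ at pairs of horizontal neighbours and zero
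elsewhere, and put $Z=A+Y-Q$. Then $Z\le A+F^s+E^s$. The off-diagonal entries of
$Z$ are nonpositive, because those of $Y$ are less than $1$. If $t$ is near,
\eqref{eq:Fsize}, \eqref{eq:APhi} and~\eqref{eq:QPhi} give
\[
  \frac{(Z\Phi)(t)}{\Phi(t)}
  \ge\frac1{D^2}\Bigl(\frac\eta4-Cu^{3/4}R^2-Cu^{1/2}R\Bigr)>0,
\]
since the subtracted terms are $O(u^{1/4}\Lambda^4)$. If $t$ is far, then $D=R$
and the whole line containing $t$ precedes $s$, so Lemma~\ref{lem:bias} applies
to row $t$. At the two horizontal neighbours $j$ we have $\Phi(j)\ge c\Phi(t)$,
and hence
\[
  \frac{(Z\Phi)(t)}{\Phi(t)}\ge c\,c_1u^{3/4}-o(u^{3/4})-Cu^{1/2}/R>0,
\]
since $u^{1/2}/R\le u^{3/4}/\Lambda^2$.

Let $\mu>0$ be the maximum of $v/\Phi$ over $\{t\in\Omega:t\le s\}$. If it were
attained at some $t<s$, the signs of the entries of $Z$ would give
$(Zv)(t)\ge\mu(Z\Phi)(t)>0$. But $(Zv)(t)\le0$ by~\eqref{eq:identity}. So
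$\mu=1/\Phi(s)=q_0^{-(1-\eta)}$, which gives~\eqref{eq:barrier}.
\end{proof}

\begin{proposition}[Large levels of fill]
\label{prop:large}
If $k\ge R$, the factorization does not break down and every column is regular.
\end{proposition}

\begin{proof}
Suppose that all columns before $s$ are regular, so that~\eqref{eq:barrier}
holds. We show that column $s$ is regular.

\emph{Decay.} Since $P_s\le q_0$ on $\{t\le s\}$, we have $v\le1+o(1)$. At most
two neighbours of $s$ precede it, so~\eqref{eq:identity} gives
$\sigma_{ss}\ge2-o(1)$. Thus there is no breakdown at $s$, and
$1\le\tl_{ss}\le2$. For $i>s$, \eqref{eq:identity} gives
\begin{equation}
  0\le-\sigma_{is}\le\sum_{t\sim i}v(t)+(|F^s|v)(i).
  \label{eq:offdiag}
\end{equation}
Only points with $z_t\le2$ contribute. At these, $v(t)\le C_0\psi(d_{ts})$
by~\eqref{eq:barrier}, where $C_0$ does not depend on $K$. The first term
in~\eqref{eq:offdiag} is therefore at most $8C_0\psi(d_{is})$.
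By~\eqref{eq:Fsize}, the second is at most
\[
  Cu^{1/2}\sum_{x\in\Z}\psi(|x_i-x|)\,\psi(|x-x_s|)\le Cu^{1/2}\psi(d_{is}).
\]
Hence~\eqref{eq:decay} holds for column $s$, provided that $K\ge9C_0$ and $u$ is
small in terms of $K$.

\emph{Accuracy.} Let $b(s)\ge R/2$, and put $g=(F^s+E^s)v$. By
Lemma~\ref{lem:size}, the $2$-norm and the $\infty$-norm of $F^s+E^s$ are at most
$C\Lambda/R^2$. By~\eqref{eq:barrier}, $v(t)\le C(1+|t-s|)^{-1+\eta}$. So the
part of $v$ within distance $R$ of $s$ has $2$-norm at most $C\Lambda^{1/2}$, and
the rest has $\infty$-norm at most $C/R$. It follows that
\begin{equation}
  \Bigl(\sum_{|t-s|\le R}g(t)^2\Bigr)^{1/2}\le C\Lambda^{3/2}/R^2 .
  \label{eq:g}
\end{equation}
Let $\chi=v-\sigma_{ss}G(\cdot-s)$. Take $t_0\le s$ with $z_{t_0}\le2$ and
$d_{t_0s}\le R/8$, and set
\[
  \rho=\lfloor R/4\rfloor,\qquad
  V=\{t\le s:\ d_{tt_0}<\rho,\ z_t<\rho\},\qquad
  H(t)=\frac{d_{tt_0}^2+z_t(2\rho-z_t)}{\rho^2}.
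\]
Then $V\subset\Omega$, $\cA H=0$, and $\cA\chi=-g$ on $V$
by~\eqref{eq:identity}. Let $t\notin V$ have a neighbour in $V$. If $t>s$, then
$\chi(t)=0$ and $H(t)\ge0$. Otherwise $d_{tt_0}=\rho$ or $z_t=\rho$. In that case
$H(t)\ge1$ and $|t-s|\ge R/9$, so $|\chi(t)|\le C/R$. We may therefore
apply~\eqref{eq:green} to $\pm\chi-CH/R$. Since $H(t_0)\le4/\rho$, the
Cauchy--Schwarz inequality and~\eqref{eq:g} give
\[
  |\chi(t_0)|\le\frac C{R^2}+C\sum_{t\in V}\frac{|g(t)|}{1+|t-t_0|}
  \le\frac{C\Lambda^2}{R^2}\le C\epsilon,\qquad \epsilon:=u^{1/2}/\Lambda^2 .
\]
Taking $t_0=s$ shows that $\sigma_{ss}=1/G(0)+O(\epsilon)$. Let $(i,s)$ be a band
position with $d_{is}\le R/8$. The estimate applies to every neighbour $t_0\le s$
of $i$, so by~\eqref{eq:identity},
\[
  \sigma_{is}=-\sum_{t\sim i}v(t)+g(i)=-\sigma_{ss}\,p(i-s)+O(\epsilon).
\]
By~\eqref{eq:finish}, $\tl_{is}=-\beta(i-s)+O(\epsilon)$, which
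implies~\eqref{eq:accurate}.
\end{proof}

For smaller $k$, the fill that is discarded outweighs the rounding errors, and
their sign is not needed.

\begin{proposition}[Small levels of fill]
\label{prop:small}
If $k\le R$, the factorization does not break down, every column decays, and
$\|\tL^{-1}\|_1,\ \|\tL^{-1}\|_\infty\le C(k+1)$.
\end{proposition}

\begin{proof}
We prove by induction on $s$ that
\begin{equation}
  1\le\tl_{ss}\le2,\qquad
  T_{is}:=|\tl_{is}|/\tl_{ss}\le p(i-s)+u^{3/5}\quad(i>s).
  \label{eq:small}
\end{equation}
Since $d_{is}\le R+1$ on $\cS$ and $u^{3/5}R^2\to0$, this
implies~\eqref{eq:decay} for a large enough absolute constant $K$. Assume it for
the columns before $s$, and let $T$ be the strictly lower triangular matrix with
entries $T_{it}$ in those columns and zeros elsewhere. By
Lemma~\ref{lem:limit}(i), the points with $|x_i|>k+1$ carry $p$-mass at least
$2c/(k+1)$. By (S1), every row sum and every column sum of $T$ is therefore at
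most
\begin{equation}
  1-\frac{2c}{k+1}+(2k+3)u^{3/5}\le1-\frac{c}{k+1}.
  \label{eq:Tsum}
\end{equation}
By~\eqref{eq:v}, $v$ is column $s$ of $(I-T^T)^{-1}$. Hence $\|v\|_1\le CR$, and
backward induction in~\eqref{eq:v} gives $v\le1$. Put $g=|F^s|v$.
Lemma~\ref{lem:size} gives $\|g\|_\infty\le Cu^{3/4}$ and $\|g\|_1\le Cu^{3/4}R$.
By~\eqref{eq:identity}, $\sigma_{ss}\ge2-Cu^{3/4}$, so $1\le\tl_{ss}\le2$.

Let $\chi=v-\sigma_{ss}G(\cdot-s)$ and $V=\{t\in\Omega:t\le s\}$. Then
$\cA\chi\le g$ on $V$, because $E^sv\ge0$, and $\chi\le0$ outside $V$. Splitting
the sum in~\eqref{eq:green} at distance $R^{1/2}$ gives, for $z_{t_0}\le2$,
\[
  \chi(t_0)\le C\bigl(R^{1/2}\|g\|_\infty+R^{-1/2}\|g\|_1\bigr)
  \le Cu^{5/8}\Lambda.
\]
Inequality~\eqref{eq:offdiag}, which uses only~\eqref{eq:identity}, now gives
$|\sigma_{is}|\le\sigma_{ss}p(i-s)+Cu^{5/8}\Lambda$. Since
$T_{is}=(1+O(u))|\sigma_{is}|/\sigma_{ss}$ and $5/8>3/5$, this
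proves~\eqref{eq:small}. When all columns are included in $T$, we have
$\tL=(I-T)\,\mathrm{diag}(\tl_{ss})$, and~\eqref{eq:Tsum} gives the bounds on
$\tL^{-1}$.
\end{proof}

\section{The computed preconditioner}
\label{sec:precond}

Throughout this section, $\alpha_u:=c_*u^{3/4}$, with $c_*$ as
in~\eqref{eq:constant}.

\subsection{Rounding as a diagonal shift}

The matrix $F$ is not close to $\alpha_uI$ in norm, since a fixed fraction of
each interior row sum lies off the diagonal. The difference is, however, small
relative to $A+\alpha_uI$.

\begin{lemma}[The backward error as a shift]
\label{lem:shift}
If $k\ge R$, then, uniformly over all vectors $\varphi$,
\[
  |\varphi^T(F-\alpha_uI)\varphi|\le o(1)\;\varphi^T(A+\alpha_uI)\varphi .
\]
\end{lemma}

\begin{proof}
All columns are regular by Proposition~\ref{prop:large}. Since $F$ is symmetric,
\[
  \varphi^T(F-\alpha_uI)\varphi
  =\sum_i\Bigl(\sum_jF_{ij}-\alpha_u\Bigr)\varphi_i^2
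  -\frac12\sum_{i,j}F_{ij}(\varphi_i-\varphi_j)^2 .
\]
Recall that $\varphi^TA\varphi$ is the sum of the squared differences of
$\varphi$ over the edges of $\Z^2$. In the first sum, the points with $b(i)>R$
contribute $o(u^{3/4})\|\varphi\|_2^2$ by~\eqref{eq:rowsum}. Every other point is
joined to the boundary by a straight path of at most $R$ edges, so the
Cauchy--Schwarz inequality gives
$\sum_{b(i)\le R}\varphi_i^2\le3R^2\varphi^TA\varphi$. These points contribute at
most $Cu^{3/4}R^2\varphi^TA\varphi$, and $u^{3/4}R^2\to0$.

For the second sum, fix $d_0\ge1$. If $F_{ij}\ne0$ and $d_{ij}\le d_0$, then $i$
and $j$ are joined by a path of at most $d_0+1$ edges. Such pairs contribute at
most $C(d_0)u^{3/4}\varphi^TA\varphi$. By~\eqref{eq:Fsize}, the others contribute
at most $Cd_0^{-1/4}u^{3/4}\|\varphi\|_2^2$. Let $u\to0$ and then
$d_0\to\infty$.
\end{proof}

\begin{theorem}[The best computed IC($k$) preconditioner]
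\label{thm:main}
Let $A$ be the five-point Laplacian on an $N\times N$ grid in the natural
ordering. Let IC($k$) be computed by~\eqref{eq:update} and~\eqref{eq:finish},
without a shift, in the arithmetic of Section~\ref{sec:notation}. For every
$\varepsilon\in(0,1)$ there is $u_0>0$ such that the following hold for all
$u\le u_0$, $N\ge1$ and $k\ge0$.
\begin{enumerate}
\item[\textup{(i)}] The factorization does not break down, and
$\|F\|_2\le Cu^{3/4}$ for an absolute constant $C$.
\item[\textup{(ii)}] $\kappa(\tM^{-1}A)\ge(1-\varepsilon)(1+\alpha_u/\lambda)$,
where $\lambda=\lambda_{\min}(A)$.
\item[\textup{(iii)}] If $k\ge\min\{N,\,u^{-3/8}\log(1/u)\}$, then
\[
  (1-\varepsilon)(A+\alpha_uI)\preceq\tM\preceq(1+\varepsilon)(A+\alpha_uI),
\]
and hence
$\kappa(\tM^{-1}A)\le\frac{1+\varepsilon}{1-\varepsilon}(1+\alpha_u/\lambda)$.
\end{enumerate}
In particular, \eqref{eq:intro} holds uniformly in $N$.
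\end{theorem}

\begin{proof}
Part (i) follows from Propositions~\ref{prop:large} and~\ref{prop:small} and
Lemma~\ref{lem:size}.

For (ii), the first diagonal entry of $\tL$ is exactly $2$, so the first
coordinate vector shows that $\lambda_{\max}(\tM^{-1}A)\ge1$. Let $\varphi>0$ be
the unit eigenvector of $A$ for $\lambda$, and put $\mu=\varphi^T\tM\varphi$.
Then $\lambda_{\min}(\tM^{-1}A)\le\lambda/\mu$, and it suffices to show that
$\mu\ge(1-o(1))(\lambda+\alpha_u)$. Since $E\ge0$, we have
$\mu\ge\lambda+\varphi^TF\varphi$. For $k\ge R$, the claim follows from
Lemma~\ref{lem:shift}. For $k\le R$, Proposition~\ref{prop:small} gives
$\mu\ge\|\tL^{-1}\|_2^{-2}\ge c/R^2$, and so
\[
  \lambda+\alpha_u\le\mu+Cu^{3/4}\le(1+Cu^{3/4}R^2)\,\mu=(1+o(1))\,\mu .
\]

For (iii), all levels $k\ge N$ give the same factor, so we may assume that
$k\ge u^{-3/8}\Lambda$. Then $k\ge R$, and
$\|E\|_2\le Cu^{3/4}/\Lambda=o(\alpha_u)$ by~\eqref{eq:Esize}. The two-sided
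bound now follows from Lemma~\ref{lem:shift}. The bound on $\kappa$ follows
because the eigenvalues of $(A+\alpha_uI)^{-1}A$ lie in
$[\lambda/(\lambda+\alpha_u),1]$.
\end{proof}

\subsection{Sharpness of the backward error and eigenvalue bounds}

Theorem~\ref{thm:main}(i) holds even when $m_ku>1$, and it improves
on~\eqref{eq:ST1} in norm when $m_k\gg u^{-1/4}$. Near $k=u^{-1/4}$, neither
\eqref{eq:ST1} nor~\eqref{eq:ST2} can be improved by more than a logarithmic
factor.

\begin{corollary}[The bounds are nearly attained]
\label{cor:sharp}
In the setting of Theorem~\ref{thm:main}, let $u$ be sufficiently small,
$k=\lceil u^{-1/4}\Lambda^2\rceil$ and $N\ge1/u$. Then
\begin{align*}
  \|F\|_2&\ge c\,\Lambda^{-2}\,\gamma_{m_k+1}\bigl\||\tL||\tL^T|\bigr\|_2,\\
  \lambda_{\min}(\tM^{-1}(A+F))-\lambda_{\min}(\tM^{-1}A)
  &\ge c\,\Lambda^{-3}\,\gamma_{m_k+1}\|X\|_\infty\|X\|_1 .
\end{align*}
In particular, even for the five-point Laplacian, $\gamma_{m_k+1}$ cannot be
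replaced by $Cm_k^\theta u$ with $\theta<1$ in either~\eqref{eq:ST1}
or~\eqref{eq:ST2}.
\end{corollary}

\begin{proof}
Here $k=R$, so both propositions of Section~\ref{sec:breakdown} apply, and
$R\le m_k\le2R+4$ by (S1) and (S2). By~\eqref{eq:decay}, the $1$-norm and the
$\infty$-norm of $\tL$ are bounded, and those of $\tL^{-1}$ are at most $CR$.
Therefore
\[
  \gamma_{m_k+1}\bigl\||\tL||\tL^T|\bigr\|_2\le Cu^{3/4}\Lambda^2,\qquad
  \gamma_{m_k+1}\|X\|_\infty\|X\|_1\le CR^3u\le Cu^{1/4}\Lambda^6 .
\]
Lemma~\ref{lem:shift} gives $A+F\succeq\frac12\alpha_uI$, while
$\lambda\le Cu^2$. Hence $\|F\|_2\ge\alpha_u/3$, which proves the first
inequality. By~\eqref{eq:Esize},
\[
  \lambda_{\min}(\tM^{-1}(A+F))\ge\frac{\alpha_u/2}{\alpha_u/2+\|E\|_2}
  \ge\frac{c\,\alpha_uR^2}{\Lambda}\ge cu^{1/4}\Lambda^3 .
\]
The proof of Theorem~\ref{thm:main}(ii) gives
$\lambda_{\min}(\tM^{-1}A)\le2\lambda/\alpha_u\le Cu^{5/4}$. This proves the
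second inequality. Finally, $m_k^{1-\theta}$ exceeds every power of $\Lambda$ as
$u\to0$.
\end{proof}

\subsection{Accumulation in higher precision}

Scott and T\r{u}ma~\cite{sctu:2026} point out that an explicit shift cannot be
smaller than about $u$, and suggest forming the shifted diagonal in higher
precision. The limit in Theorem~\ref{thm:main} has a different cause, and it
survives an exact treatment of the diagonal. It is not caused by storing the
factor in low precision.

\begin{proposition}[Where higher precision helps]
\label{prop:mixed}
Let the entries of the factor be rounded as in~\eqref{eq:finish}.
\begin{enumerate}
\item[\textup{(i)}] If the pivots $\sigma_{jj}$ are accumulated exactly and the
other $\sigma_{ij}$ by~\eqref{eq:update}, then Theorem~\ref{thm:main} holds with
$c_*$ replaced by $c_*-c_0>0$.
\item[\textup{(ii)}] Suppose that all the $\sigma_{ij}$ are accumulated exactly.
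There is an absolute constant $C_1$ such that, for all sufficiently small $u$ and
all $N$ and $k$, the factorization of $A+C_1uI$ does not break down. If
$k\ge\min\{N,\,u^{-1/2}\log(1/u)\}$, it gives
\[
  A\preceq\tM\preceq A+2C_1uI,\qquad \kappa(\tM^{-1}A)\le1+2C_1u/\lambda .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
In (i), the errors $e_t$ vanish for diagonal entries, so Lemma~\ref{lem:bias}
holds with $c_0$ replaced by $0$. Lemma~\ref{lem:barrier} needs only that $c_1>0$
and that the other constants are nonnegative. The remaining arguments are
unchanged.

In (ii), define $F$ and $F^s$ relative to $A+C_1uI$, take $\eta=0$, and allow
$\tl_{ss}\le3$ in~\eqref{eq:decay}. Suppose that the columns before $s$ decay.
Only~\eqref{eq:finish} produces errors, so $|F^s_{ij}|\le Cu\psi(d_{ij})$. Let
$\Phi$ be the restriction of $P_s$ to $\{t\in\Omega:t\le s\}$. Then $A\Phi\ge0$
on this set, and the proof of~\eqref{eq:QPhi} gives $|F^s|\Phi\le C_2u\Phi$
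there, where $C_2$ depends only on $K$. If $C_1>C_2$, the last paragraph of the
proof of Lemma~\ref{lem:barrier} applies with $Z=A+C_1uI-|F^s|$ and gives
$v\le P_s/q_0$. The first part of the proof of Proposition~\ref{prop:large} then
shows that column $s$ decays, with $K$ independent of $C_1$. Thus there is no
breakdown, and $\|F\|_2\le Cu$. For the stated $k$, either $E=0$ or
$\|E\|_2\le Cu/\Lambda$ by~\eqref{eq:Esize}. These constants do not depend on
$C_1$, so we may choose $C_1$ with $\|F+E\|_2\le C_1u$. The result follows from
$\tM=A+C_1uI+F+E$.
\end{proof}

\subsection{Interpretation}

Since $\lambda\approx2\pi^2/N^2$, the shift $\alpha_u$ becomes significant when
$N$ is of order $u^{-3/8}$. At that size $u\,\kappa(A)$ is only of order
$u^{1/4}$, and the variant in Proposition~\ref{prop:mixed}(ii) still gives a
condition number close to $1$.

The bias also has a useful effect. For the levels in
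Theorem~\ref{thm:main}(iii) and $\varepsilon<1/2$, the eigenvalues of
$\tM^{-1}A$ lie in $(0,2)$. Stationary iterative refinement, with exact residuals
and triangular solves, therefore converges for every $N$, although it is slow
when $\lambda\ll\alpha_u$.

Jacobi scaling replaces $A$ by $A/4$ and multiplies every computed quantity by a
power of $2$. The results therefore hold for the scaled matrix with the shift
$\alpha_u/4$. The formula for this shift evaluates to about $2u$, $20u$ and
$3000u$ in half, single and double precision. These figures are only indicative.
The theorem is asymptotic, we have not shown that any of these formats has
$u\le u_0$, and we report no numerical experiments.

\section{Conclusions}
\label{sec:conclusions}

For the five-point Laplacian in the natural ordering, with rounding to nearest
and $u$ sufficiently small, the rounding errors of IC($k$) at large levels of
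fill have a bias that can be computed. It prevents breakdown on every grid, and
it makes the best preconditioned condition number over all levels asymptotic to
$1+c_*u^{3/4}/\lambda_{\min}(A)$. It also shows that the linear dependence on
$m_k$ in the bounds of~\cite{sctu:2026} is realized, up to logarithmic factors,
on the standard model problem. To bring the shift down to $O(u)$, it is enough to
accumulate all the updates exactly while storing the factor in low precision.
Doing so for the pivots alone is not enough.

The exponent $3/4$ comes from the quadratic decay of the factor along a grid
line. We have not treated three-dimensional grids, variable coefficients or other
orderings, and the theorem does not apply to the matrix {\tt cant} that motivated
it. Finding the bias in those settings remains open, as does a version of
Theorem~\ref{thm:main} with explicit constants for the IEEE formats.

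\end{document}
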